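\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pA}{\mathsf{A}}
\newcommand{\pB}{\mathsf{B}}

\title{\bf The Round Complexity of Private Distributed Nonconvex Learning:\\ A Threshold in Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately the agents of any connected network can solve a smooth nonconvex learning problem in $R$ rounds, when their messages are differentially private and their datasets are polynomially large. On rings, grids and complete graphs the optimal squared gradient norm is $\min\{\sigma_f^2,\,H\Delta D_1/R\}$. Here $\sigma_f$ and $H$ measure how the local costs differ in gradient and in curvature, $\Delta$ is the initial gap and $D_1$ is the diameter. Thus gradient norm $\mathcal O(\sigma_f)$ needs no cooperation, while for any target smaller by more than a polylogarithmic factor, similarity of gradients saves essentially no communication. The lower bound holds for every private protocol, with unlimited local computation and message length, and already in polylogarithmic dimension. Without privacy, $D_1$ rounds would suffice. A local training algorithm with delayed corrections matches the bound.
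\end{abstract}

\section{Introduction}
In distributed learning, agents that each hold a dataset train a common model by exchanging messages over a network. Rounds of communication are usually the expensive resource. The standard way to save them is local training, in which many optimization steps are taken between exchanges. Its benefit depends on how similar the local costs are. Similarity of curvature provably reduces the number of rounds \cite{scaffold,patel}. The more common assumption, however, is similarity of gradients: each local gradient lies within $\sigma_f$ of the global one.

The messages must also protect the data. Differential privacy (DP) \cite{dmns} formalizes this, and several private methods exist for nonconvex distributed problems \cite{lowy,diff2}. Ren et al.\ \cite{ren} combine local training with DP on an arbitrary connected graph. Their bound on the squared gradient norm has a floor of order $\sigma_f^2$, and they leave heterogeneity to future work. This raises a basic question: how many rounds does any private method need to get below that floor?

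Existing lower bounds do not answer it, for two reasons. First, the bounds of \cite{as,scaman,lu,patel} restrict iterates to the span or support of what has been observed. Private methods add noise in all directions, so they are not covered, as noted in \cite{gao}. Under local privacy, where each agent holds one record, the need for interaction was raised in \cite{stu}. It was proved against one-round protocols for convex learning \cite{df}, and against sequentially interactive protocols for pointer chasing \cite{jmr}. Second, the best dependence on heterogeneity that we know of is $\min\{\sigma_f^2,H\Delta\}/R$, for zero-respecting methods with a server \cite{patel}. It leaves open that about $\sigma_f^2/\alpha^2$ rounds could give gradient norm $\alpha$, however large $H\Delta$ is.

This paper makes the following contributions.
\begin{itemize}
\item We prove a round lower bound for all protocols with record-level $(\epsilon,\delta)$-DP, on every connected graph (Theorem~\ref{thm:lower}). The dimension need only be polylogarithmic in the number of rounds, the number of records and $\epsilon$.
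\item We show that heterogeneity acts as a threshold. With a server the bound is $\min\{\sigma_f^2,H\Delta/R\}/\log^3R$, which exceeds the expression in \cite{patel} by a factor of up to $R/\log^3R$. The proof replaces the usual chain function \cite{carmon} by a binary counter whose gradient stays small everywhere.
\item We give a private local training algorithm that matches the bound on every connected graph, up to logarithmic factors, once the datasets are polynomially large (Corollary~\ref{cor}).
\end{itemize}

Section~II sets up the problem. Section~III describes the algorithm and Section~IV its convergence. Section~V proves that it is private and states the lower bound. Section~VI evaluates the rate on common networks, and Section~VII concludes. The longer proofs are in the Appendix.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, total variation distance is $\TV$, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants. Logarithms are natural unless a base is shown.

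\subsection{Problem formulation}
The nodes of a graph $\mathcal G=(\mathcal V,\mathcal E)$ are $N\ge2$ agents. Agent $i$ holds records $z_{i,1},\dots,z_{i,m}$. Given a publicly known loss $\ell$, the local and global costs on $\R^d$ are
\[
f_i(x)=\frac1m\sum_{r=1}^m\ell(x;z_{i,r}),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x).
\]
The goal is a model $\hat x$ with small $\|\nabla F(\hat x)\|$.

\begin{assumption}\label{as:loss}
Each $\ell(\cdot;z)$ is $G$-Lipschitz and $L$-smooth, and $F(0)-\inf F\le\Delta$, where $\Delta>0$.
\end{assumption}
\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is undirected, connected and known to the agents.
\end{assumption}
\begin{assumption}\label{as:het}
For every $i$, the map $\nabla f_i-\nabla F$ has norm at most $\sigma_f$ everywhere and is $H$-Lipschitz. Here $0<\sigma_f\le2G$ and $0<H\le2L$.
\end{assumption}
With $H=2L$, Assumption~\ref{as:het} reduces to the gradient variation assumption of \cite{ren}.

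An \emph{$R$-round protocol} starts by drawing a public random string. In each round, every agent sends a message to each neighbor. It draws these messages from a distribution that depends arbitrarily on its dataset, the public string, and everything it has sent and received so far. This covers agents with internal state, since that state can be resampled from its conditional law. Messages take values in standard Borel spaces. The \emph{transcript} consists of the public string and all messages. The model $\hat x$ is a function of the transcript; an agent that computes it locally publishes it in its last message.

For an integer $1\le s\le N/2$, let $D_s$ be the largest graph distance between two disjoint sets of $s$ agents. Thus $D_1$ is the diameter. The optimal rate turns out to be
\begin{equation}\label{eq:rate}
\Psi=\max_{1\le s\le N/2}\ \min\Big\{\frac{s^2}{N^2}\,\sigma_f^2,\ \ \frac sN\,\frac{H\Delta D_s}{R}\Big\}.
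\end{equation}

\subsection{Differential privacy}
Two datasets are \emph{adjacent} if they differ in one record of one agent.

\begin{definition}
A protocol is $(\epsilon,\delta)$-DP if its transcripts $\Pi,\Pi'$ on any two adjacent datasets satisfy $\Pr[\Pi\in S]\le e^\epsilon\Pr[\Pi'\in S]+\delta$ for all measurable $S$.
\end{definition}

This protects against an observer of all links, as in \cite{ren,lowy,gao}. We use the following consequence of R\'enyi DP composition.

\begin{lemma}[\cite{mironov}, Propositions 1, 3 and 7]\label{lem:gauss}
Suppose $Q$ adaptively chosen queries of $\ell_2$-sensitivity at most $\varsigma$ are each answered with independent $\mathcal N(0,\sigma_e^2I)$ noise. Let $\rho=Q\varsigma^2/(2\sigma_e^2)$. For every $\delta\in(0,1)$, the answers are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
\end{lemma}

\section{Algorithm Design}
One agent, the leader, performs local training, and the others correct its drift. Drift correction comes from \cite{scaffold} and is used with a single training agent in \cite{patel,diff2}. Here the leader never waits: each correction is used with a delay proportional to the sender's distance. The leader is chosen by the next lemma, proved in the Appendix.

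\begin{lemma}\label{lem:center}
Let $s_*=\lceil N/8\rceil$. There is an agent whose distances $r_{(1)}\ge\dots\ge r_{(N)}$ to all agents satisfy
$r_{(s)}\le D_{s_*}\log_2N+D_{\min\{s,s_*\}}$ for every $s$.
\end{lemma}

Call this agent $1$ and let $r_i$ be its distance to agent $i$. Data are accessed only through $g_i(x)=\nabla f_i(x)+e$, with fresh noise $e\sim\mathcal N(0,\sigma_e^2I)$ at each call.

\begin{algorithm}[ht]
\caption{Private local training with delayed corrections}\label{alg}
\begin{algorithmic}[1]
\Require step size $\gamma$, number of local steps $\tau$, noise level $\sigma_e$; set $K=R-D_1$ and $x_0=0$
\State In the first $D_1$ rounds, the leader collects $g_{i,0}=g_i(0)$ from every agent
\For{$k=0,\dots,K-1$ (one round each)}
\State If $k\ge1$, the leader draws $g_{1,k}=g_1(x_k)$
\State The leader sets $\phi_k^0=x_k$ and $k_i=(k-2r_i)_+$
\For{$t=0,\dots,\tau-1$} \Comment{local training}
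\State $v_k^t=g_1(\phi_k^t)+\frac1N\sum_i(g_{i,k_i}-g_{1,k_i})$, \quad $\phi_k^{t+1}=\phi_k^t-\gamma v_k^t$
\EndFor
\State The leader sets $x_{k+1}=\phi_k^\tau$ and sends $x_k$ down a shortest-path tree \Comment{communication}
\State An agent $i$ that has just received some $x_{k'}$, $k'\ge1$, sends back $g_{i,k'}=g_i(x_{k'})$
\State All messages in transit advance one hop
\EndFor
\State The leader's last message includes $\hat x$, drawn uniformly from $\{\phi_k^t:k<K,\ t<\tau\}$
\end{algorithmic}
\end{algorithm}

A round trip to agent $i$ takes $2r_i$ rounds, so $g_{i,k_i}$ is available when it is needed.

\section{Convergence Analysis}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:loss}--\ref{as:het} hold and let $R\ge2D_1$. Set
\[
\bar\Psi=500\,\Psi\log_2N,\qquad \tau=\Big\lceil\frac{2L\Delta}{K\bar\Psi}\Big\rceil,\qquad\gamma=\frac{\Delta}{K\tau\bar\Psi}.
\]
Then Algorithm~\ref{alg} uses $R$ rounds and satisfies
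$\E\|\nabla F(\hat x)\|^2\le C\Psi\log N+36\,d\sigma_e^2$.
\end{theorem}

\begin{remark}\label{rem:alone}
Heterogeneity causes no error floor, since $\Psi\to0$ as $R$ grows. Moreover, the level $\sigma_f^2$ is reachable with no cooperation. If the leader drops the correction and takes $\lceil L\Delta/\sigma_f^2\rceil$ steps of size $1/(2L)$, then \eqref{eq:descent} gives $\E\|\nabla F(\hat x)\|^2\le5\sigma_f^2+d\sigma_e^2$.
\end{remark}

\section{Privacy Analysis}

\subsection{Privacy of the algorithm}
\begin{theorem}\label{thm:privacy}
Let $\delta\in(0,1)$ and $0<\epsilon\le\log(1/\delta)$. With $\sigma_e^2=18K(\tau+1)G^2\log(1/\delta)/(m\epsilon)^2$, Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP.
\end{theorem}
\begin{proof}
Fix the data of all agents but $i$. The transcript is then a post-processing of at most $K(\tau+1)$ adaptive calls to $g_i$, each of sensitivity $2G/m$. Lemma~\ref{lem:gauss} applies with $\rho=\epsilon^2/(9\log(1/\delta))$ and gives a budget of at most $\epsilon/9+2\epsilon/3$.
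\end{proof}

\subsection{The communication cost of privacy}
If privacy is not required, the agents can exchange their datasets in $D_1$ rounds and then reach any accuracy. Our main result is that under privacy no protocol beats \eqref{eq:rate} by more than logarithmic factors.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:graph} hold. Fix $G,L,\Delta,\sigma_f,H$ as in Assumptions~\ref{as:loss} and~\ref{as:het}, and let $m\ge1$, $R\ge2D_1$, $\epsilon\ge0$,
\begin{equation}\label{eq:regime}
0\le\delta\le\frac1{100RNm},\qquad d\ge C\log R\cdot\log\big(RNm(1+\epsilon)\big).
\end{equation}
There is a loss on a finite set of records with the following property. For every $(\epsilon,\delta)$-DP protocol with $R$ rounds, there is a dataset satisfying Assumptions~\ref{as:loss} and~\ref{as:het} on which
\[
\Pr\Big[\|\nabla F(\hat x)\|^2\ge\frac{c\,\Psi}{\log^3R}\Big]\ge\frac34 .
\]
\end{theorem}

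The proof has two independent parts.

The first part hides a sequence of vectors $u_1,u_2,\dots$ in the data. Two distant groups of agents hold the odd and the even links $(u_j,u_{j+1})$, as in pointer chasing \cite{nw,jmr} and in \cite{as}. A link that appears in all records could ordinarily be released privately. To prevent this, we surround it with decoys that appear in every possible number of records. This staircase is that of Boneh--Shaw fingerprinting codes \cite{bs}; such codes were brought to DP lower bounds in \cite{buv}. We also use the observation of \cite{mcgregor} that DP limits mutual information.

The second part builds a loss whose approximate stationary points reveal the last vector. On a chain of length $J$ as in \cite{carmon}, all links can exert force at once, so gradients reach $\sqrt J$ times the target accuracy. This is why earlier bounds decay as $\sigma_f^2/R$. We store the progress instead in a binary counter with about $\log_2J$ digits, where the $l$th digit is a ray of length roughly $2^l$. Gradients then exceed the target only by a factor $\log^{3/2}J$. The multiscale layout was suggested by Bourgain's embedding of trees \cite{bourgain}. Other encodings of path following in a potential appear in \cite{hy}.

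\begin{remark}
A R\'enyi DP guarantee, such as that of \cite{ren}, yields $(\epsilon,\delta)$-DP for every $\delta>0$, with $\epsilon$ growing only logarithmically in $1/\delta$. Since $\epsilon$ enters \eqref{eq:regime} through a logarithm, the condition on $\delta$ is harmless for such methods.
\end{remark}

\section{The Optimal Rate and Examples}
\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}, suppose also that $\delta>0$, $0<\epsilon\le\log(1/\delta)$ and
\begin{equation}\label{eq:samples}
(m\epsilon)^2\ge\Big(R+\frac{L\Delta}{\Psi}\Big)\frac{G^2d\log(1/\delta)}{\Psi}.
\end{equation}
Then the best worst-case value of $\E\|\nabla F(\hat x)\|^2$ over $(\epsilon,\delta)$-DP protocols with $R$ rounds lies between $c\Psi/\log^3R$ and $C\Psi\log N$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper}--\ref{thm:lower}, using $K(\tau+1)\le2(R+L\Delta/\Psi)$.
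\end{proof}

Condition \eqref{eq:samples} asks for polynomially many records, whereas \eqref{eq:regime} allows $m$ to be exponential in $d/\log R$.

If $D_{\lceil N/4\rceil}$ is comparable to the diameter, then $\Psi$ has order $\min\{\sigma_f^2,H\Delta D_1/R\}$. Table~\ref{tab} lists examples.

\begin{table}[ht]
\centering
\caption{Optimal squared gradient norm after $R$ rounds, up to logarithmic factors.}\label{tab}
\begin{tabular}{ll}
\hline
Network & Rate\\
\hline
Complete graph, star & $\min\{\sigma_f^2,\ H\Delta/R\}$\\
Square grid & $\min\{\sigma_f^2,\ H\Delta\sqrt N/R\}$\\
Ring, path & $\min\{\sigma_f^2,\ H\Delta N/R\}$\\
\hline
\end{tabular}
\end{table}

On these networks, Theorem~\ref{thm:lower} says that a private protocol guaranteeing $\E\|\nabla F(\hat x)\|^2\le\alpha^2$ must satisfy
\[
\alpha^2\ge\frac{c\,\sigma_f^2}{\log^3R}\qquad\text{or}\qquad R\log^3R\ge\frac{c\,D_1H\Delta}{\alpha^2}.
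\]
Up to logarithms, the first alternative is what one agent achieves alone (Remark~\ref{rem:alone}). When only gradient variation is bounded, so that $H=2L$, the second is the cost of gradient descent with a network-wide average at every step.

\section{Concluding Remarks}
We have characterized the round complexity of private nonconvex learning on every connected network, up to logarithmic factors. Below the heterogeneity level, the worst-case savings from local training are governed by similarity of curvature. The characterization requires \eqref{eq:samples}; for smaller datasets the lower bound still holds, but we do not claim that it is tight. The hard loss is a worst-case construction, with records of size polynomial in $R$, $N$, $m$ and $1+\epsilon$. Protocols that rely on secret channels or cryptographic assumptions are outside the model. The exact power of the logarithm at the threshold remains open.

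\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Preliminary transformation}
Let $s$ attain the maximum in \eqref{eq:rate} and put $D=D_s$. Let $\pA,\pB$ be sets of $s$ agents at distance $D$. We call them \emph{parties}. Each holds $n=sm$ records, numbered $1,\dots,n$. All other agents hold a fixed null record, whose loss is zero. Set
\[
T=\lceil R/D\rceil+1,\qquad h=\lceil\log_2(T+3)\rceil,\qquad J=2^h-1 .
\]
Then $T\le J-2$ and $2^h\le12R/D$.

The next lemma is a standard moving-cut simulation; compare \cite{ndp}.

\begin{lemma}\label{lem:sim}
The transcript can be generated by $\pA$ and $\pB$ in $T$ alternating messages, starting with $\pA$, where each party uses only its own data.
\end{lemma}
\begin{proof}
Let $\zeta(i)=\min\{\dist(i,\pA),D\}$. Define $\theta_t(i)=tD-\zeta(i)$ for odd $t$, and $\theta_t(i)=(t-1)D+\zeta(i)$ for even $t$. Then $\theta_0\le0$, $\theta_{t-1}\le\theta_t$ and $\theta_T\ge R$.

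Message $t$ consists of everything each agent $i$ sends in the rounds in $(\theta_{t-1}(i),\theta_t(i)]$, generated in order of rounds. The function $\theta_t$ changes by at most $1$ across an edge, so all the required incoming messages are available. For odd $t$ we have $\theta_t=\theta_{t-1}$ on $\pB$, and for even $t$ the same holds on $\pA$. Hence the speaker never needs the other party's data.
\end{proof}

\emph{The hard data.} Let
\[
M=\lceil10^4J^4n^2(n+1)(\epsilon+1)\rceil,\qquad q=\big\lceil2\cdot10^4\log\big(100(4JM)^2\big)\big\rceil,\qquad\mathcal U=\{\pm1/\sqrt q\}^q .
\]
By \eqref{eq:regime}, $d\ge hq$. Our loss ignores any further coordinates, so we take $d=hq$.

A non-null record is a tuple $z=(z_1,\dots,z_J)$ of subsets of $\mathcal U\times\mathcal U$. Fix $u_1\in\mathcal U$ and draw $u_2,\dots,u_{J+1}$ uniformly from $\mathcal U$. The pair $(u_j,u_{j+1})$ is \emph{link $j$}. Odd indices $j$ belong to $\pA$ and even ones to $\pB$.

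For each $j$, draw $M$ \emph{decoy} pairs uniformly from $\mathcal U\times\mathcal U$, each with a \emph{threshold} uniform in $\{0,\dots,n\}$. All draws are independent. Link $j$ gets threshold $n$. In record $r$ of the party that owns $j$, the set $z_j$ consists of those among these $M+1$ pairs whose threshold is at least $r$. In the other party's records, $z_j$ is empty.

Given $u=(u_1,\dots,u_{J+1})$, the datasets of the two parties are independent. Let $\mu_p^t$ be the law of the dataset of party $p$, given $u$, when the links $j>t$ get threshold $0$ instead of $n$. The actual law is $\mu_p^J$. The law $\mu_p^t$ depends only on $u_1,\dots,u_{t+1}$.

\subsection{Key bounds}
We first show that the transcript reveals little about $u_J$. Fix $u$, and write $\Pi(\mu_\pA,\mu_\pB)$ for the law of the transcript on independent datasets with the given laws. Let $p$ be the speaker of message $t$ and $p'$ the other party. Let $\eta_t(u)$ be the total variation distance between the transcripts of two runs: in both, $p'$ uses $\mu_{p'}^t$, while $p$ uses $\mu_p^J$ in one and $\mu_p^t$ in the other.

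\begin{lemma}\label{lem:hybrid}
For every $u$,
$\TV\big(\Pi(\mu_\pA^J,\mu_\pB^J),\Pi(\mu_\pA^T,\mu_\pB^T)\big)\le\sum_{t=1}^T\eta_t(u)$.
\end{lemma}
\begin{proof}
The datasets are independent, so the posterior of a party's dataset is updated only by its own messages. A party with law $\mu_p^j$ therefore draws its next message from a kernel that depends only on $j$ and the transcript so far.

Let $\E_0$ be expectation when each message is drawn from the average of these kernels over $j=0,\dots,J$. Let $\Lambda_{p,t}^j$ be the product, over the messages of $p$ among the first $t$, of the density of kernel $j$ with respect to that average. Under $(\mu_\pA^i,\mu_\pB^j)$, the transcript up to message $t$ has density $\Lambda_{\pA,t}^i\Lambda_{\pB,t}^j$. Define
\[
\Omega_t=\prod_{p\in\{\pA,\pB\}}\min\{\Lambda_{p,t}^J,\Lambda_{p,t}^t\},\qquad\Omega_0=1 .
\]
Let $p$ speak at step $t$. Link $t$ belongs to $p$, so $\mu_{p'}^t=\mu_{p'}^{t-1}$. Hence $p'$ contributes the same factor $w$ to $\Omega_{t-1}$ and $\Omega_t$, and $w$ does not depend on message $t$. It follows that
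$\E_0\Omega_{t-1}\le\E_0[w\Lambda_{p,t-1}^J]=\E_0[w\Lambda_{p,t}^J]$, and so
\[
\E_0\Omega_{t-1}-\E_0\Omega_t\le\E_0\big[w(\Lambda_{p,t}^J-\Lambda_{p,t}^t)_+\big]\le\E_0\big[\Lambda_{p',t}^t(\Lambda_{p,t}^J-\Lambda_{p,t}^t)_+\big]\le\eta_t(u).
\]
The densities of both laws in the statement are at least $\Omega_T$. Their distance is thus at most $1-\E_0\Omega_T$, and summing over $t$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:hide}
If the protocol is $(\epsilon,\delta)$-DP, then for $1\le t\le T$,
\[
\E_u\,\eta_t(u)\le2n\delta+nJ\sqrt{(\epsilon+1)(n+1)/M}.
\]
\end{lemma}
\begin{proof}
Condition on $u_1,\dots,u_{t+1}$. Let $\mathcal M$ map the speaker's dataset to the transcript, when the other party's dataset is drawn from $\mu_{p'}^t$. This mechanism is $(\epsilon,\delta)$-DP.

Let $\xi$ be the list of the speaker's links $t+2,t+4,\dots$. These are independent uniform pairs, and $\mathcal M$ does not depend on them. Let $Z^r$ be the speaker's dataset when all these links have threshold $r$. The conditional mean of $\eta_t$ is the distance between $(\xi,\mathcal M(Z^n))$ and $(\xi,\mathcal M(Z^0))$. We bound the change from $Z^r$ to $Z^{r-1}$.

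\emph{Step (i): removing $\delta$.} Let $Q_Z$ be the output law of $\mathcal M$ after record $r$ of $Z$ is replaced by a fixed record. By DP, the measure $\min\{\mathcal M(Z),e^\epsilon Q_Z\}$ has mass at least $1-\delta$. Add a multiple of $Q_Z$ to make it a probability measure $\mathcal M'(Z)$. Then
\[
\TV(\mathcal M(Z),\mathcal M'(Z))\le\delta,\qquad\mathcal M'(Z)\le e^{\epsilon+1}Q_Z .
\]
At a cost of $2\delta$, we may work with $\mathcal M'$.

\emph{Step (ii): one link at a time.} Lower the thresholds of the links in $\xi$ from $r$ to $r-1$ one by one. Consider the step for link $j$, and condition on the pairs and thresholds of all other indices. Give link $j$ the threshold $r-1+B$, where $B$ is a fair bit.

Put the $M+1$ pairs of index $j$ in uniformly random order, and let $\iota$ be the position of the link. Let $U$ be the set of positions with threshold in $\{r-1,r\}$. For $i\in U$, write that threshold as $r-1+X_i$. Let $V$ consist of the ordered list of pairs, the set $U$, and the thresholds outside $U$.

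Given $V$, the $X_i$ are independent fair bits, and $\iota$ is uniform on $U$ and independent of them. The dataset is a function of $(V,X)$. All records other than $r$ are determined by $V$, and hence so is $Q_Z$. Let $Y$ be the output of $\mathcal M'$. Conditionally on $V$, mutual information satisfies
\[
\sum_{i\in U}I(X_i;Y)\le I(X;Y)\le\E\,\mathrm{KL}\big(\mathcal M'(Z)\,\|\,Q_Z\big)\le\epsilon+1 .
\]
Let $e_i$ be the distance between the laws of $Y$ given $X_i=0$ and given $X_i=1$. Pinsker's inequality gives $I(X_i;Y)\ge e_i^2/2$.

The pair $(V,\iota)$ is independent of $B=X_\iota$ and determines link $j$. The cost of this step is therefore at most
\[
\E\,e_\iota\le\sqrt{2(\epsilon+1)\,\E[1/|U|]}\le\sqrt{(\epsilon+1)(n+1)/M}.
\]
Here we used that $|U|-1$ is binomial with parameters $M$ and $2/(n+1)$, so $\E[1/|U|]\le(n+1)/(2M)$. Summing over at most $J$ links and over $r=1,\dots,n$ completes the proof.
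\end{proof}

\emph{The counter.} Write $x=(x_{[0]},\dots,x_{[h-1]})$ with blocks in $\R^q$. For $1\le j\le J$, let $\nu(j)$ be the exponent of the largest power of $2$ dividing $j$. Arrange $1,\dots,J$ in the binary search tree with root $2^{h-1}$, in which node $j$ has level $\nu(j)$ and children $j^\pm=j\pm2^{\nu(j)-1}$. The leaves are the half-integers $\frac12,\dots,J+\frac12$.

Fix a non-null record $z$. Let $W_j$ consist of the first components of the pairs in $z_j$ and the second components of the pairs in $z_{j-1}$, with $z_0=\emptyset$. Add $u_1$ to $W_1$. Let $S_z$ be the union of the rays $\{tw:t\ge0\}$ over $w\in W_1\cup\dots\cup W_J$. Define
\[
\beta(w,y)=(10\ip wy-7\|y\|)_+,\qquad\chi(t)=\min\{(t+800)_+,1600\}.
\]
For unit $w$, the function $\beta(w,\cdot)$ is $17$-Lipschitz, is at most $3\|y\|$, and is nondecreasing in the direction $w$.

Maxima over empty sets are zero. The leaves get the values $P_{1/2}=\chi(\ip{u_1}{x_{[0]}})$, $P_{J+1/2}=0$ and
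\[
P_{j+1/2}=\max_{(w,w')\in z_j}\min\big\{\beta(w,x_{[\nu(j)]}),\ 2\chi(\ip{w'}{x_{[\nu(j+1)]}})\big\},\qquad1\le j<J .
\]
Let $A_0=3200$, $\lambda_l=2A_l/h+3000$ and $A_{l+1}=2A_l+\lambda_l$. For a node $j$ of level $l$, put
\begin{align}
b_j&=\min\Big\{\Big(\max_{w\in W_j}\beta(w,x_{[l]})-700\Big)_+,\ \lambda_l\Big\},\nonumber\\
P_j&=b_j+\max\big\{P_{j^-},\ \min\{h(b_j-40),\ A_l+P_{j^+}\}\big\}.\label{eq:rec}
\end{align}
As $b_j$ grows from $0$ to $\lambda_l$, control passes from the left subtree to the right one. Finally, with $P=P_{2^{h-1}}$, define
\begin{equation}\label{eq:loss}
\varphi_z(x)=\sum_{l=0}^{h-1}\Big(200h\,\big(\dist(x_{[l]},S_z)-101\big)_++0.9\|x_{[l]}\|\Big)-P(x).
\end{equation}
We call the term involving $S_z$ the \emph{penalty}.

By induction, a node of level $l$ takes values in $[0,A_{l+1}]$ and is $17(h+l+1)$-Lipschitz. Also $A_{l+1}+3000\le2(1+1/h)(A_l+3000)$. Consequently $P$ is $34h$-Lipschitz and, for every $z$,
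\begin{equation}\label{eq:size}
\varphi_z\text{ is $\Gamma$-Lipschitz with }\Gamma=235h^{3/2},\qquad\varphi_z(0)-\inf\varphi_z\le A_h\le17000\cdot2^h .
\end{equation}

Next we smooth $\varphi_z$. Say that a function has \emph{slope at most $\kappa$ along $v$ near $x$} if its value increases by at most $\kappa t$ from $x'$ to $x'+tv$, whenever $t\ge0$ and both points lie in the unit ball around $x$.

\begin{lemma}\label{lem:smooth}
Let $\varphi$ be $\Gamma$-Lipschitz and bounded below, and let
\[
\tilde\varphi(x)=\sup_a\inf_b\big\{\varphi(x+a+b)+\tfrac32\Gamma\|b\|^2-3\Gamma\|a\|^2\big\}.
\]
Then $\tilde\varphi$ is $\Gamma$-Lipschitz and $6\Gamma$-smooth, and $\inf\varphi\le\tilde\varphi\le\varphi$. If $\varphi$ has slope at most $\kappa$ along a unit vector $v$ near $x$, then $\ip{\nabla\tilde\varphi(x)}v\le\kappa$.
\end{lemma}
\begin{proof}
The theorem of Lasry and Lions \cite{ll}, extended to unbounded functions in \cite{aa}, concerns this envelope with weights $1/(2\lambda)$ on $\|b\|^2$ and $1/(2\mu)$ on $\|a\|^2$, where $0<\mu<\lambda$. It states that the envelope is $\max\{1/\mu,1/(\lambda-\mu)\}$-smooth. Here $\lambda=2\mu=1/(3\Gamma)$.

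Infima and suprema preserve the Lipschitz constant. The choices $a=0$ and $b=-a$ give the two bounds on $\tilde\varphi$. By the Lipschitz property, the extrema are attained with $\|b\|\le1/3$ and $\|a\|\le1/6$, so we may restrict to these ranges. Comparing term by term then gives $\tilde\varphi(x+tv)\le\tilde\varphi(x)+\kappa t$ for $0\le t\le1/2$.
\end{proof}

The \emph{drawn vectors} are $u_1,\dots,u_{J+1}$ and the components of all decoys. Call the hard data \emph{good} if any two drawn vectors have inner product at most $0.01$ in absolute value. Say that $y\ne0$ is \emph{aligned} with $w$ if $\ip wy\ge0.8\|y\|$.

\begin{lemma}\label{lem:land}
Suppose the data are good, and let $\Phi$ be the average of $\tilde\varphi_z$ over the $2n$ records of the parties. If $x_{[0]}$ is not aligned with $u_J$, then $\|\nabla\Phi(x)\|\ge0.08$.
\end{lemma}
\begin{proof}
We find a unit vector $v$ and numbers $\kappa_\pA,\kappa_\pB$ with average at most $-0.08$, such that $\varphi_z$ has slope at most $\kappa_p$ along $v$ near $x$ for every record $z$ of party $p$. Lemma~\ref{lem:smooth} then gives the claim. Below, ``near $x$'' means throughout the unit ball around $x$.

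Every record has $u_j\in W_j$ for all $j\le J$, and the other elements of $W_j$ come from decoys. We use two facts about a block $y$ and a point $y'$ with $\|y'-y\|\le1$.

\emph{Fact 1.} Let $\|y\|\ge100$ and let $y$ be aligned with a drawn vector $w_0$. Every other drawn vector $w$ has $\ip wy\le0.61\|y\|$. The unit vectors in the directions of $y$ and $y'$ differ by at most $0.02$. So $\ip{w_0}{y'}\ge0.78\|y'\|$ and $\ip w{y'}\le0.63\|y'\|$, which gives $\beta(w,y')=0$. If $w_0=u_j$ with $j\le J$, its ray is the nearest one in $S_z$, so the penalty is constant along $u_j$ near $x$.

\emph{Fact 2.} Since $S_z$ is a cone and $y'-ty=(1-t)y'+t(y'-y)$,
\[
\dist(y'-ty,S_z)\le(1-t)\dist(y',S_z)+t,\qquad0\le t\le1 .
\]
So the penalty is nonincreasing along $-y$ near $x$.

\emph{Case 1: some block $y$ has $\|y\|\ge200$ and is aligned with none of $u_1,\dots,u_J$.} Take $v=-y/\|y\|$ in that block. The block is aligned with at most one drawn vector, and each decoy belongs to only one party. Hence for one party, all records have $\dist(y,S_z)\ge0.6\|y\|$. For them $\dist(y',S_z)\ge0.6\|y\|-1>101$, and Fact 2 shows that the penalty has slope at most $-100h$. For the other party its slope is at most $0$. The average slope bound is at most $-50h+0.9+34h<-1$.

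From now on, every block of norm at least $200$ is aligned with some $u_i$, $i\le J$. For a shorter block, every $\beta$ is at most $603$ near $x$. With Fact 1, this shows that near $x$, for all records,
\[
b_j=\min\big\{(\beta(u_j,\cdot)-700)_+,\ \lambda_{\nu(j)}\big\},
\]
evaluated on block $\nu(j)$. Let $a_j=\beta(u_j,x_{[\nu(j)]})$. Call node $j$ \emph{empty} if $a_j\le720$, \emph{full} if $a_j\ge680+\lambda_{\nu(j)}$, and \emph{partial} otherwise. Near $x$, the function $\beta(u_j,\cdot)$ stays within $17$ of $a_j$. Thus \eqref{eq:rec} gives, near $x$:
\begin{itemize}
\item if $j$ is empty, then $b_j\le37$ and $P_j=b_j+P_{j^-}$;
\item if $j$ is full, then $b_j\ge\lambda_{\nu(j)}-37$ and $P_j=b_j+A_{\nu(j)}+P_{j^+}$;
\item if $j$ is partial, then $b_j=\beta(u_j,\cdot)-700$.
\end{itemize}
Walk down from the root, turning left at empty nodes and right at full ones. Stop at a partial node or a leaf. Near $x$, the function $P$ equals a constant, plus the $b_i$ of the nodes passed, plus the value of the node or leaf where the walk stops. The nodes on the walk have distinct levels.

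\emph{Case 2: the walk stops at a partial node $j$.} The block $y=x_{[\nu(j)]}$ has norm above $240$ and is aligned with $u_j$. Take $v=u_j$ in that block. The penalty is constant, and $b_j$ increases at rate at least $3$. No other $b_i$ above or below $j$ depends on $y$.

By Fact 1, every term $\beta(w,y)$ in a leaf is nondecreasing. Every term $2\chi(\ip{w'}y)$ decreases at rate at most $0.02$, since $\ip{w'}{u_j}\ge-0.01$. So every leaf, and hence the maximum in \eqref{eq:rec}, decreases at rate at most $0.02$. All records have slope at most $0.9-3+0.02<-2$.

\emph{Case 3: the walk stops at the leaf $j-\frac12$ with $1\le j\le J$.} Then it passed $j$ as an empty node and, if $j>1$, passed $j-1$ as a full node. In the latter case $\beta(u_{j-1},\cdot)>3200$ on block $\nu(j-1)$ near $x$, while $\beta(w,\cdot)=0$ there for decoy vectors $w$.

Let $y=x_{[\nu(j)]}$. Near $x$, the leaf therefore equals $\vartheta_p\chi(\ip{u_j}y)$ for the records of party $p$. If $j>1$, then $\vartheta_p=2$ for the owner of link $j-1$ and $\vartheta_p=0$ for the other party. If $j=1$, both equal $1$. In either case their average is $1$. Apart from the penalty, the terms of $\varphi_z$ that depend on $y$ are
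\[
0.9\|y\|-b_j-\vartheta_p\chi(\ip{u_j}y).
\]

Suppose that $\|y\|\le100$ or that $y$ is aligned with $u_j$. In the second situation $\|y\|\le a_j\le720$. So in both, $\chi$ is in its linear range near $x$. Take $v=u_j$. The penalty is zero near $x$ if $\|y\|\le100$, and constant by Fact 1 otherwise. Since $b_j$ is nondecreasing, the slope is at most $0.9-\vartheta_p$, with average $-0.1$.

Otherwise $\|y\|>100$ and $\ip{u_j}y<0.8\|y\|$. The block is shorter than $200$ or aligned with another $u_i$, so $b_j=0$ near $x$. Take $v=-y/\|y\|$. The penalty is nonincreasing by Fact 2. The norm decreases at rate at least $0.98$, and $\chi(\ip{u_j}y)$ decreases at rate at most $0.8$. The slope is at most $-0.88+0.8\vartheta_p$, with average $-0.08$.

Finally, if the walk stops at $J+\frac12$, then node $J$ is full. Since $\nu(J)=0$, the block $x_{[0]}$ is then aligned with $u_J$, contrary to the hypothesis.
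\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
For non-null records define $\ell(x;z)=a\varrho\,\tilde\varphi_z(x/\varrho)$, where
\[
a^2=\min\Big\{\frac{\sigma_f^2}{4\Gamma^2},\ \frac{NH\Delta}{24\,s\,\Gamma A_h}\Big\},\qquad\varrho=\frac{12a\Gamma}H .
\]
By \eqref{eq:size} and Lemma~\ref{lem:smooth}, every loss is $(\sigma_f/2)$-Lipschitz and $(H/2)$-smooth. Moreover, $F(0)-\inf F\le(2s/N)a\varrho A_h\le\Delta$. So Assumptions~\ref{as:loss} and~\ref{as:het} hold for every dataset considered above.

There are at most $4JM$ drawn vectors. By Hoeffding's inequality, the data fail to be good with probability at most $(4JM)^2e^{-q/(2\cdot10^4)}\le0.01$.

Under $(\mu_\pA^T,\mu_\pB^T)$ the transcript is independent of $u_J$, because $T+1<J$. In that run, $\hat x_{[0]}$ is aligned with $u_J$ with probability at most $e^{-0.32q}\le0.01$. By Lemmas~\ref{lem:sim}--\ref{lem:hide}, passing to the actual data increases this probability by at most
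\[
2Jn\delta+J^2n\sqrt{(\epsilon+1)(n+1)/M}\le12RNm\delta+0.01\le0.13 .
\]
Hence, with probability at least $0.85$, the data are good and $\hat x_{[0]}$ is not aligned with $u_J$. Fix a good realization for which this event has conditional probability at least $0.85$. On that event, Lemma~\ref{lem:land} gives $\|\nabla F(\hat x)\|\ge0.16\,as/N$.

Since $A_h\le CR/D_s$ and $1\le\Gamma^2\le C\log^3R$, we conclude that
\[
\|\nabla F(\hat x)\|^2\ge\frac c{\log^3R}\min\Big\{\frac{s^2}{N^2}\sigma_f^2,\ \frac sN\frac{H\Delta D_s}R\Big\}=\frac{c\,\Psi}{\log^3R}.\tag*{$\square$}
\]

\subsection{Proofs of Lemma~\ref{lem:center} and Theorem~\ref{thm:upper}}
\begin{proof}[Proof of Lemma~\ref{lem:center}]
We use ball growing, as in \cite{lr}. Write $D=D_{s_*}$. Pick a remaining agent. Take the least $j\ge0$ such that the ball of radius $(j+1)D$ around it has at most twice as many remaining agents as the ball of radius $jD$. Then $j\le\log_2N$. Declare the remaining agents in the smaller ball a cluster, delete the larger ball, and repeat. The clusters contain at least $N/2$ agents, and any two are more than $D$ apart.

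Suppose every cluster has fewer than $s_*$ agents, which forces $N\ge9$. Some union of clusters then has between $s_*$ and $2s_*-2$ agents. The other clusters have at least $N/2-2s_*+2\ge s_*$ agents. This contradicts the definition of $D_{s_*}$.

So some ball of radius $D\log_2N$ contains at least $s_*$ agents; choose its center. The $\min\{s,s_*\}$ agents farthest from the center are at distance at least $r_{(s)}-D\log_2N$ from the ball. That distance is at most $D_{\min\{s,s_*\}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first find a set $\mathcal S$ of agents such that, with $\bar r=\frac1N\sum_{i\notin\mathcal S}r_i$,
\begin{equation}\label{eq:split}
(\sigma_f|\mathcal S|/N)^2\le64\Psi,\qquad H\Delta\bar r/R\le18\Psi\log_2N .
\end{equation}
If $(\sigma_fs_*/N)^2\le\Psi$, take $\mathcal S=\mathcal V$. Otherwise let $s_0<s_*$ be the largest nonnegative integer with $(\sigma_fs_0/N)^2\le\Psi$, and let $\mathcal S$ be the $s_0$ agents farthest from the leader. For $s_0<s\le s_*$, the definition \eqref{eq:rate} forces $H\Delta D_s/R\le N\Psi/s$. Lemma~\ref{lem:center} then gives
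\[
H\Delta\bar r/R\le\Psi\,(8\log_2N+1+\log N+8)\le18\Psi\log_2N .
\]

For sequences indexed by the $K\tau$ local steps, let $\|y\|_*^2=\frac1{K\tau}\sum_{k,t}\E\|y_k^t\|^2$. Since $\gamma\le1/(2L)$, smoothness gives
\[
F(\phi-\gamma v)\le F(\phi)-\tfrac\gamma2\|\nabla F(\phi)\|^2-\tfrac\gamma4\|v\|^2+\tfrac\gamma2\|v-\nabla F(\phi)\|^2 .
\]
Summing over all local steps,
\begin{equation}\label{eq:descent}
\|\nabla F(\phi)\|_*^2+\tfrac12\|v\|_*^2\le\frac{2\Delta}{\gamma\tau K}+\|v-\nabla F(\phi)\|_*^2 .
\end{equation}

The map $\omega_i=\nabla f_i-\nabla f_1$ has norm at most $2\sigma_f$ and is $2H$-Lipschitz. We have
\[
v_k^t-\nabla F(\phi_k^t)=\frac1N\sum_{i\ne1}\big(\omega_i(x_{k_i})-\omega_i(\phi_k^t)\big)+e_k^t,
\]
where the noise term satisfies $\|e\|_*\le3\sqrt d\,\sigma_e$. A summand with $i\in\mathcal S$ has norm at most $4\sigma_f$. For the other summands, $\|\phi_k^t-x_{k_i}\|$ is at most $\gamma$ times the sum of $\|v\|$ over the preceding $3r_i\tau$ local steps. The triangle inequality for $\|\cdot\|_*$ yields
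\[
\|v-\nabla F(\phi)\|_*\le4\sigma_f|\mathcal S|/N+3\sqrt d\,\sigma_e+6H\gamma\tau\bar r\,\|v\|_* .
\]
Since $K\ge R/2$, \eqref{eq:split} gives $6H\gamma\tau\bar r\le216/500<1/2$. Substituting into \eqref{eq:descent},
\[
\E\|\nabla F(\hat x)\|^2\le2\bar\Psi+64(\sigma_f|\mathcal S|/N)^2+36d\sigma_e^2\le C\Psi\log N+36d\sigma_e^2 .\qedhere
\]
\end{proof}

\end{document}
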